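# Sharp Limits of Deterministic Error Bounds for Gaussian Process Regression Under Bounded Support Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety certificates built on Gaussian process regression (GPR) need error bounds, and bounded noise permits bounds that hold with certainty. Reed, Laurenti and Lahijanian gave such a bound in closed form, with a free regularization parameter. We determine how conservative it is for the squared exponential kernel. Let $\tau$ be the ratio of the RKHS norm bound to the noise bound. For every input distribution on a bounded subset of $\mathbb R^d$, given enough data, the tuned bound is on average within a factor $O((\log\tau/\log\log\tau)^{(d-1)/2})$ of the best worst-case error of any predictor. For $d=1$ the factor is $O(\log\log\tau)$. Uniform inputs on a ball attain these factors, whatever the regularization and however the GP mean is analyzed. With fixed regularization, the bound diverges as data accumulate. The upper bound rests on a trace inequality for the GP hat matrix. This inequality also shows that, for all inputs and lengthscales, the mean $\ell_1$ norm of the rows is $O(N^{1/2-1/(2d)}\log N)$, where $N$ is the effective dimension. The generic exponent is $1/2$, and ours is optimal.

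## 1 Introduction

GPR is widely used to learn unknown dynamics in safety-critical control, where each prediction must come with a rigorous error bound. When the noise is bounded by $\sigma_v$, Reed et al. (2025) give a bound that holds with confidence one. It is the sum of a posterior deviation term and $\sigma_v$ times the $\ell_1$ norm of the GP weights. Its regularization parameter $\sigma_n$ can be tuned freely. One may therefore hope that tuning and more data bring it down to the optimal worst-case error, which tends to $\sigma_v$.

In this paper, we show that they do not, and we find the exact order of the loss. The main idea is that the $\ell_1$ norm is governed by the degrees of freedom near the regularization cutoff. A GP that resolves polynomials up to degree $n$ has about $n^d$ degrees of freedom, and only about $n^{d-1}$ of them lie near the cutoff. We turn this picture into an inequality for arbitrary inputs by realizing the RKHS as a space of entire functions.

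We make three contributions: (i) upper bounds on the mean $\ell_1$ norm of the GP weights for every design, (ii) a matching lower bound for random inputs on a ball, together with a treatment of arbitrarily small $\sigma_n$, and (iii) the resulting sharp factor by which the bound of Reed et al. can be improved, on average and at a single point.

**Related Works.** Closed-form deterministic bounds are due to Maddalena et al. (2021), Hashimoto et al. (2022) and Reed et al. (2025). Scharnhorst et al. (2023) and Lahr et al. (2026) obtain optimal intervals by solving an optimization problem at each test point. Lahr et al. measure the gap to the bound of Reed et al. numerically, without giving its order. Teutsch et al. (2026) study probabilistic bounds, which we do not consider.

The same $\ell_1$ norm controls misspecification in kernel bandits, where the usual estimate is the square root of the effective dimension (Bogunovic and Krause 2021). The closest work to ours is Maran and Szepesvári (2026). They show that some kernels attain this estimate. For product kernels with Fourier eigenfunctions and monotone spectra, they prove a population-level bound of order $\log^{2d-1}M$, where $M=m/\sigma_n^2$ for $m$ samples. They note that the ordinary squared exponential kernel need not meet their spectral assumptions. Our bound for this kernel is an average over test points, whereas theirs is a supremum, but it holds for every input distribution and is sharp.

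Sollich and Williams (2004) approximate the weights of this kernel by a sharp frequency cutoff, which suggests growth of the $\ell_1$ norm. The exponent $(d-1)/2$ is classical for polynomial projections on the ball (Sündermann 1984). Our trace inequality is in the spirit of Berger and Shaw (1973). Other borrowed tools are credited where they are used.

## 2 Setup and Background

We observe $D=\{(x_i,y_i)\}_{i=1}^m$, where
$$y_i=f(x_i)+v_i,\qquad |v_i|\le\sigma_v .$$
The kernel is $\kappa(x,x')=e^{-|x-x'|^2/2}$. Other lengthscales amount to rescaling the inputs. Unless stated otherwise, inputs lie in $X=\{x\in\mathbb R^d:|x|\le R\}$.

**Assumption 1 (RKHS Bound).** *The function $f$ lies in the RKHS of $\kappa$, and $\|f\|_\kappa\le B$ for some $B\ge\sigma_v>0$.*

The noise law is unknown, and every vector in $[-\sigma_v,\sigma_v]^m$ has positive probability under some symmetric i.i.d. law. A bound with confidence one must therefore hold for all such vectors.

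Let $\mathcal X$ and $Y$ collect the inputs and outputs. The GP weights are $W_x=K_{x,\mathcal X}(K_{\mathcal X,\mathcal X}+\sigma_n^2I)^{-1}$, and the posterior mean is $\mu_D(x)=W_xY$. Put $b_x(w)=\|\kappa(\cdot,x)-\sum_iw_i\kappa(\cdot,x_i)\|_\kappa$. The posterior variance is
$$\sigma_D^2(x)=\min_w\{b_x(w)^2+\sigma_n^2\|w\|_2^2\},\tag{1}$$
and the minimizer is $W_x$.

Throughout, $M=m/\sigma_n^2$ and $\tau=B/\sigma_v$. For $t\ge16$, define
$$\omega(t)=\begin{cases}\log\log t,&d=1,\\ (\log t/\log\log t)^{(d-1)/2},&d\ge2.\end{cases}$$
Positive constants $c,C$ may depend on $d$, $R$ and any density bounds that are assumed. Constants $C_d$ depend only on $d$.

### 2.1 Existing Deterministic Error Bounds

**Lemma 1 (Reed et al. 2025, Theorem 2).** *Let $c^*$ be the minimum of $(Y-v)^T(K_{\mathcal X,\mathcal X}+\sigma_n^2I)^{-1}(Y-v)$ over $\|v\|_\infty\le\sigma_v$. For every $\sigma_n>0$ and $x\in X$,*
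$$|\mu_D(x)-f(x)|\le\epsilon_d(x):=\sigma_D(x)\sqrt{B^2-c^*}+\sigma_v\|W_x\|_1 .$$

Write $\epsilon_0$ for this bound with $c^*$ replaced by $0$. Since $0\le c^*\le\|f\|_\kappa^2$, we always have $\epsilon_d\le\epsilon_0$, and $\epsilon_d\ge\epsilon_0/2$ whenever $\|f\|_\kappa\le B/2$.

We use two benchmarks. The first is the exact worst-case error of the GP mean,
$$e_{\rm GP}(x)=B\,b_x(W_x)+\sigma_v\|W_x\|_1\le\epsilon_0(x).$$
The second is the smallest worst-case error $e_*(x)$ of any predictor. Linear predictors attain it (Micchelli and Rivlin 1977), so
$$e_*(x)=\min_w\{B\,b_x(w)+\sigma_v\|w\|_1\}.\tag{2}$$
Both functions $\pm\sigma_v\kappa(\cdot,x)$ are consistent with $Y=0$. This fact and the nearest-neighbor predictor give
$$\sigma_v\le e_*(x)\le\sigma_v+B\min_i|x-x_i|.\tag{3}$$

## 3 Sharp Bounds on the Deterministic Error

### 3.1 Upper Bounds for Every Design

The hat matrix $S=K_{\mathcal X,\mathcal X}(K_{\mathcal X,\mathcal X}+\sigma_n^2I)^{-1}$ has rows $W_{x_i}$. Set
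$$\bar L=\frac1m\sum_{i,j}|S_{ij}|,\qquad N=2+\operatorname{tr}S .$$
Cauchy–Schwarz gives $\bar L\le\|S\|_F\le\sqrt N$. To improve on this, we show that most of $\|S\|_F^2$ is carried by few entries.

Let $\mathcal F$ be the Fock space of entire functions on $\mathbb C^d$ that are square integrable for $d\gamma=\pi^{-d}e^{-|z|^2}dz$. Its reproducing kernel is $e^{z\cdot\bar z'}$, and the monomials are orthogonal. Let $\mathcal P_n$ be the polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection onto them. Define $E:\mathcal F\to\mathbb C^m$ and $\tilde S:\mathcal F\to\mathcal F$ by
$$(Eu)_i=\sigma_n^{-1}e^{-|x_i|^2/2}u(x_i),\qquad \tilde S=E^*(I+EE^*)^{-1}E .$$
Then $EE^*=K_{\mathcal X,\mathcal X}/\sigma_n^2$, $\;0\preceq\tilde S\preceq I$, $\;\tilde S\preceq E^*E$ and $\operatorname{tr}\tilde S=\operatorname{tr}S$.

**Lemma 2 (Trace Inequality).** *Let the inputs be distinct points of $\mathbb R^d$. Let $F=(p_1,\dots,p_J)$ be real polynomials of degree at most $r$ with $F(x_i)\neq0$, and put $e_i=F(x_i)/|F(x_i)|$. Let $P_\Gamma$ be the projection of $\mathcal F^J$ onto the closure $\Gamma$ of $\{Fv: v\text{ a polynomial}\}$. Define $\Delta=I-\sum_{a=1}^J(P_\Gamma)_{aa}$, where $(P_\Gamma)_{aa}$ are its diagonal blocks. Then*
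$$\sum_{i,j}S_{ij}^2\big(1-(e_i\cdot e_j)^2\big)\le\operatorname{tr}(\tilde S\Delta).\tag{4}$$
*Moreover, $0\preceq\Delta\preceq I$, and $\operatorname{tr}(\Pi_n\Delta)\le r(n+1)^{d-1}$ for all $n\ge r$.*

The proof is in Appendix A.1. The operator $\Delta$ depends only on $F$, which we are free to adapt to the design.

**Theorem 1 (Design-Free Weight Bounds).**

*(a) For all inputs in $\mathbb R^d$ and all $\sigma_n>0$,*
$$\bar L\le C_d\,N^{(d-1)/(2d)}\log N .$$

*(b) If the inputs lie in $X$ and $M\ge16$, then*
$$\bar L\le C\,\omega(M),\qquad N\le C(\log M/\log\log M)^d .$$

Part (a) applies Lemma 2 with affine maps $F$ along a recursive partition of the inputs. Part (b) uses maps of higher degree that make the vectors $e_i$ isotropic. The proof is in Appendix A.2.

Now let the inputs be i.i.d. from a distribution $P$ on $X$. Like the experiments of Reed et al., we average over test points, and we put
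$$L=\int\|W_x\|_1\,dP(x).$$

**Corollary 1 (Fresh Test Points).** *For every $P$ on $X$ and every $M\ge16$, with $N_M=C(\log M)^d$,*
$$\mathbb E L\le C\omega(M)+\frac{2N_M\sqrt M}{m},\qquad \mathbb E\int\sigma_D\,dP\le\sqrt{\frac{2N_M}{M}}+\frac{2N_M}{m}.$$

*Proof.* Add a test point $x_0\sim P$ to the inputs, and let $S$ be the hat matrix of all $m+1$ points. Block inversion gives
$$[W_{x_0}]_j=\frac{S_{0j}}{1-S_{00}},\qquad \sigma_D^2(x_0)=\frac{\sigma_n^2S_{00}}{1-S_{00}} .$$
By exchangeability and Theorem 1(b), $\mathbb E\sum_j|S_{0j}|=\mathbb E\bar L\le C\omega(M)$ and $\mathbb ES_{00}\le N_M/m$. The event $S_{00}\le1/2$ therefore contributes the first term of each bound. Its complement has probability at most $2N_M/m$. There we use $\sigma_D\le1$ and $\|W_{x_0}\|_1\le\sqrt M$, both of which follow from (1). ∎

### 3.2 Lower Bounds for Every Regularization

**Theorem 2 (Growth of the Weights).** *Let $P$ have a density on $X$ that lies between two positive constants. There are $c,M_0>0$ such that, with probability tending to one as $m\to\infty$, the following holds simultaneously for all $\sigma_n>0$:*
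$$L\ge\begin{cases}c\,\omega(M),& M_0\le M\le\exp(m^{1/(3d)}),\\ c\log\log m,& M>\exp(m^{1/(3d)}).\end{cases}$$

The proof shows that the GP mean reproduces the orthogonal polynomials of the ball up to a cutoff, and has almost no component beyond it. For $d\ge2$ the cutoff degree varies with the angular frequency, so we test the weights against an oscillatory kernel that follows this curve. The details are in Appendix B.

**Remark 1.** Fix $\sigma_n$ independently of $m$, as Reed et al. do with $\sigma_n=\sigma_v/5$. For $P$ as in Theorem 2, that theorem and Corollary 1 give $\mathbb EL\asymp\omega(m)$. The average of $\epsilon_d$ thus tends to infinity with the sample size, for every $f$ and every noise sequence.

**Remark 2.** In the same situation, the proof of Corollary 1 gives $\mathbb EL\le2\mathbb E\bar L+o(1)$. With the bound on $N$ in Theorem 1(b), this shows that Theorem 1(a) is sharp for $d=1$, and sharp up to its logarithm for $d\ge2$.

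### 3.3 The Optimal Improvement Factor

**Theorem 3 (Sharp Average Conservatism).** *There is a constant $\tau_0$ such that the following hold for $\tau\ge\tau_0$.*

*(a) For every distribution $P$ on $X$ and every $m\ge\tau^2$, the choice $\sigma_n^2=m/\tau^3$ gives*
$$\mathbb E\int\epsilon_0\,dP\le C\sigma_v\,\omega(\tau).$$

*(b) For $P$ as in Theorem 2, with probability tending to one as $m\to\infty$,*
$$\inf_{\sigma_n>0}\int e_{\rm GP}\,dP\ge c\,\sigma_v\,\omega(\tau),\qquad\text{while}\qquad\sup_Xe_*\le2\sigma_v .$$

*Proof.* Part (a) is Corollary 1 with $M=\tau^3$.

For (b), the bound on $e_*$ follows from (3), because the inputs become dense in $X$. If $M\ge\sqrt\tau$, we use $e_{\rm GP}(x)\ge\sigma_v\|W_x\|_1$ and Theorem 2. Here $\omega(M)\ge c\,\omega(\tau)$, and $\log\log m\ge\omega(\tau)$ for large $m$.

If $M<\sqrt\tau$, put $f_0=\int\kappa(\cdot,x)\,dP(x)$, so that $\|f_0\|_\kappa\ge e^{-R^2}$. Take $f=Bf_0/\|f_0\|_\kappa$ and zero noise. Then $f-\mu_D=(I+A)^{-1}f$, where $A=\sigma_n^{-2}\sum_i\kappa(\cdot,x_i)\otimes\kappa(\cdot,x_i)$ has norm at most $M$. Hence
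$$\int e_{\rm GP}\,dP\ge\langle f_0,(I+A)^{-1}f\rangle_\kappa\ge\frac{Be^{-R^2}}{1+M}\ge c\,\sigma_v\sqrt\tau\ge c\,\sigma_v\,\omega(\tau).\qquad∎$$

Since $e_*\ge\sigma_v$, no predictor improves the average worst-case guarantee by more than $C\omega(\tau)$. On a ball, a gain of $c\,\omega(\tau)$ is available. The gain requires changing the predictor, because part (b) bounds the true worst-case error of the GP mean.

At a single test point the loss can be much larger.

**Proposition 1 (Sharp Pointwise Conservatism).** *For $\sigma_n=1/\tau$, we have $\epsilon_0(x)\le(1+\sqrt m)\,e_*(x)$ for all inputs and all $x$. Conversely, for every large odd $m$ there are inputs on a line, a point $x$ and a value of $\tau$ such that $\inf_{\sigma_n>0}e_{\rm GP}(x)\ge c\sqrt m\,e_*(x)$.*

The proof is in Appendix A.3.

### 3.4 Extension to Deep Kernels

A deep kernel $\kappa(\psi(x),\psi(x'))$, with a bounded feature map $\psi:X\to\mathbb R^s$, has the same matrices as $\kappa$ on the points $\psi(x_i)$. These points may be very irregular, but Theorem 1 needs no regularity. It holds with $d$ replaced by $s$ and $R$ by $\sup|\psi|$, however $\psi$ was trained.

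Theorem 3(a) also carries over, provided $\psi$ is fixed before the inputs are drawn and Assumption 1 holds for the deep kernel. With a scalar feature, the average loss is then $O(\log\log\tau)$ in every input dimension.

## 4 Consequences for Safety Certification

The barrier construction of Reed et al. partitions the safe set into cells $q$. On each cell it encloses a coordinate of $f$ in intervals of half-width $\sup_q\epsilon_d$. For every partition of $X$,
$$\sum_qP(q)\sup_q\epsilon_d\ge\sigma_vL .$$
In the setting of Remark 1, the average half-width therefore grows without limit, however fine the partition.

Scaling $\sigma_n^2$ with $m$, as in Theorem 3(a), stops the growth of $\mathbb EL$. The remaining factor $\omega(\tau)$ can be removed by using the weights in (2) or the optimal intervals of Scharnhorst et al. (2023).

## 5 Conclusion

We determined the order of the conservatism of the deterministic bound of Reed et al. for the squared exponential kernel. With abundant data, the worst average loss over input distributions is $\Theta(\omega(\tau))$. The worst loss at a single point is $\Theta(\sqrt m)$.

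Our constants are not optimized, and the average lower bound concerns one $\sigma_n$ shared by all test points. We leave open whether tuning $\sigma_n$ separately at each point changes the average order, and whether the logarithm in Theorem 1(a) is needed for $d\ge2$.

## References

- Alazard, T.; Burq, N.; Zuily, C. 2017. A stationary phase type estimate. *Proc. AMS* 145.
- Berger, C. A.; Shaw, B. I. 1973. Selfcommutators of multicyclic hyponormal operators are always trace class. *Bull. AMS* 79.
- Bogunovic, I.; Krause, A. 2021. Misspecified Gaussian process bandit optimization. *NeurIPS*.
- Cohen, A.; Davenport, M.; Leviatan, D. 2013. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.
- DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.
- Dunkl, C.; Xu, Y. 2014. *Orthogonal Polynomials of Several Variables*. Cambridge.
- Erdélyi, A. 1956. *Asymptotic Expansions*. Dover.
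- Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65.
- Har-Peled, S. 2011. A simple proof of the existence of a planar separator. arXiv:1105.0103.
- Hashimoto, K.; et al. 2022. Learning-based symbolic abstractions for nonlinear control systems. *Automatica* 146.
- Lahr, A.; Scampicchio, A.; Köhler, J.; Zeilinger, M. 2026. Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function. arXiv:2603.16481.
- Maddalena, E.; Scharnhorst, P.; Jones, C. 2021. Deterministic error bounds for kernel-based learning techniques under bounded noise. *Automatica* 134.
- Maran, D.; Szepesvári, C. 2026. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.
- Micchelli, C.; Rivlin, T. 1977. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*.
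- Platte, R.; Trefethen, L.; Kuijlaars, A. 2011. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review* 53.
- Reed, R.; Laurenti, L.; Lahijanian, M. 2025. Error bounds for Gaussian process regression under bounded support noise with applications to safety certification. *AAAI*. arXiv:2408.09033.
- Scharnhorst, P.; Maddalena, E.; Jiang, Y.; Jones, C. 2023. Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach. *IEEE Trans. Autom. Control* 68.
- Sogge, C. 1993. *Fourier Integrals in Classical Analysis*. Cambridge.
- Sollich, P.; Williams, C. 2004. Using the equivalent kernel to understand Gaussian process regression. *NIPS*.
- Sündermann, B. 1984. On projection constants of polynomial spaces on the unit ball in several variables. *Math. Z.* 188.
- Teutsch, J.; Molodchyk, O.; Leibold, M.; Faulwasser, T.; Lederer, A. 2026. On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757.

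## A Appendix: Proofs for Arbitrary Designs

### A.1 Proof of Lemma 2

Put $K=EE^*\succ0$ and $Q=(I+K)^{-1}=I-S$. Then $E\tilde SE^*=K-S$. Decompose
$$\mathbb C^m\otimes\mathbb C^J=\mathcal A\oplus\mathcal B,\qquad \mathcal A=\bigoplus_i\mathbb Ce_i,\qquad\mathcal B=\bigoplus_ie_i^\perp .$$
For an $m\times m$ matrix $Z$, write $Z_{\mathcal{AB}}$, $Z_{\mathcal{BB}}$ and so on for the blocks of $Z\otimes I$.

Let $V:\mathcal F^J\to\mathcal B$ be $E\otimes I$ followed by projection onto $\mathcal B$. Then $VV^*=K_{\mathcal{BB}}$, and $V$ vanishes on $\Gamma$. The operator $V^*K_{\mathcal{BB}}^{-1}V$ is the projection onto $(\ker V)^\perp$, so
$$V^*K_{\mathcal{BB}}^{-1}V\preceq I-P_\Gamma .$$
Take traces against $\tilde S\otimes I$, and use $\operatorname{tr}S_{\mathcal{BB}}=(J-1)\operatorname{tr}S$. This gives
$$\operatorname{tr}\big(I-K_{\mathcal{BB}}^{-1}S_{\mathcal{BB}}\big)\le\operatorname{tr}S_{\mathcal{BB}}+\operatorname{tr}(\tilde S\Delta).\tag{5}$$

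Let $\Sigma=Q_{\mathcal{BA}}Q_{\mathcal{AA}}^{-1}Q_{\mathcal{AB}}\succeq0$. The Schur complement formula gives $(I+K_{\mathcal{BB}})^{-1}=Q_{\mathcal{BB}}-\Sigma$. Equivalently,
$$\hat S:=K_{\mathcal{BB}}(I+K_{\mathcal{BB}})^{-1}=S_{\mathcal{BB}}+\Sigma .$$
The left side of (5) is therefore at least $\operatorname{tr}(I-K_{\mathcal{BB}}^{-1}\hat S)=\operatorname{tr}\hat S$. Hence $\operatorname{tr}\Sigma\le\operatorname{tr}(\tilde S\Delta)$. Since $Q_{\mathcal{AA}}\preceq I$,
$$\operatorname{tr}\Sigma\ge\|Q_{\mathcal{AB}}\|_F^2=\sum_{i,j}Q_{ij}^2\big(1-(e_i\cdot e_j)^2\big).$$
The diagonal terms vanish, and $Q_{ij}=-S_{ij}$ for $i\ne j$. This proves (4).

For $u\in\mathcal F$, Cauchy–Schwarz in $L^2(\gamma)$ gives
$$\langle(P_\Gamma)_{aa}u,u\rangle=\sup_{v\ne0}\frac{|\langle u,p_av\rangle|^2}{\int|F|^2|v|^2d\gamma}\le\int|u|^2\frac{|p_a|^2}{|F|^2}\,d\gamma ,$$
where $v$ ranges over polynomials. Summing over $a$ shows that $\Delta\succeq0$, and $\Delta\preceq I$ is clear.

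Finally, $\Gamma\cap\mathcal P_n^J$ contains $F\mathcal P_{n-r}$. Therefore
$$\operatorname{tr}(\Pi_n\Delta)\le\dim\mathcal P_n-\dim\mathcal P_{n-r}\le r(n+1)^{d-1}.\qquad∎$$

### A.2 Proof of Theorem 1

Replace each input by $t$ copies and $\sigma_n^2$ by $t\sigma_n^2$. This replaces $S$ by $S\otimes t^{-1}\mathbf 1\mathbf 1^T$ and preserves $\bar L$, $N$ and $M$. All three are continuous in the inputs. We may thus assume that $m$ is as large as needed and that the inputs are distinct and generic.

**Part (a).** Take $F(z)=(\eta,z_1,\dots,z_d)$ with $\eta>0$. In $\mathcal F$, the adjoint of multiplication by $z_a$ is $\partial_a$. Hence $F^*F$ acts on homogeneous polynomials of degree $k$ as $\eta^2+k+d$. From $P_\Gamma=F(F^*F)^{-1}F^*$, we see that $\Delta$ acts on them as
$$1-\frac{\eta^2}{\eta^2+k+d}-\frac{k}{\eta^2+k-1+d}\le\frac d{k+d}.$$
For $d\ge2$, splitting at $n=\lceil N^{1/d}\rceil$ gives
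$$\operatorname{tr}(\tilde S\Delta)\le\sum_{k\le n}\frac{d(k+1)^{d-1}}{k+d}+\frac{dN}n\le C_dN^{1-1/d}.\tag{6}$$
For $d=1$, Lemma 2 gives $\operatorname{tr}\Delta\le1$, so the final bound in (6) holds too. Since $S$ is invariant under translation of the inputs, we may place the origin anywhere.

We now use a random-radius separator, as in Har-Peled (2011). Let $\theta=9^{-d}/2$, and assume $m>N/\theta$. Consider a cell of $s>m/N$ inputs. Choose a smallest closed ball containing at least $\theta s$ of them. Call its radius $\eta>0$, and put the origin at its center. The ball of radius $2\eta$ is covered by $9^d$ balls of radius $\eta/2$, so it contains at most $s/2$ points of the cell.

Let $h_i=\eta^2/(\eta^2+|x_i|^2)$ be the squared first coordinate of $e_i$. Then
$$|h_i-h_j|\le\|e_ie_i^T-e_je_j^T\|_{\rm op}=\sqrt{1-(e_i\cdot e_j)^2}.$$
Split the cell by comparing $h_i$ with a uniform random threshold in $[1/5,1/2]$. Both parts have at most $(1-\theta)s$ points. A pair is separated with probability at most $\frac{10}3|h_i-h_j|$. By Cauchy–Schwarz, (4) and (6), some threshold satisfies
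$$\sum_{\text{separated }(i,j)}|S_{ij}|\le C_d\,s\,N^{(d-1)/(2d)} .$$

Start from one cell containing all inputs, and split until every cell has at most $m/N$ points. This takes at most $C_d\log N$ rounds, each contributing at most $C_dmN^{(d-1)/(2d)}$. At most $m^2/N$ pairs remain unseparated. They contribute at most $m$, because $\|S\|_F^2\le N$. This proves (a).

**Part (b).** Let $n\ge2$ be the least integer with $n!\ge MR^{2n}$. Then $n\le C\log M/\log\log M$, and
$$\operatorname{tr}\big(\tilde S(I-\Pi_n)\big)\le\sigma_n^{-2}\sum_ie^{-|x_i|^2}\sum_{k>n}\frac{|x_i|^{2k}}{k!}\le\frac{MR^{2n}}{n!}\le1 .$$
In particular, $N\le C_dn^d$. Since $0\preceq\Delta\preceq I$, we have $\Delta\preceq2\Pi_n\Delta\Pi_n+2(I-\Pi_n)$. So every $F$ of degree at most $r$, with $1\le r\le n$, satisfies $\operatorname{tr}(\tilde S\Delta)\le C_d\,r\,n^{d-1}$.

Forster's theorem (2002) states the following. If $m\ge J$ vectors in $\mathbb R^J$ are such that any $J$ are independent, then after some invertible linear map their normalizations satisfy $\sum_ie_ie_i^T=(m/J)I$.

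Apply it to the vectors of monomials of degree at most $r$ at the inputs, with $J=\dim\mathcal P_r\ge r^d/d!$. The resulting $F$ satisfies $\sum_{i,j}(e_i\cdot e_j)^2=m^2/J$. Let $\Omega_r$ be the set of pairs with $(e_i\cdot e_j)^2>1/2$. Using (4),
$$|\Omega_r|\le C_dm^2r^{-d},\qquad\sum_{(i,j)\notin\Omega_r}S_{ij}^2\le C_d\,r\,n^{d-1}.$$

Let $r$ run over $1,2,4,\dots,r_*$, where $n/2<r_*\le n$, and let $\Omega_{1/2}$ contain all pairs. Every pair lies in $\Omega_{r_*}$ or in some $\Omega_{r/2}\setminus\Omega_r$. Cauchy–Schwarz on each set gives
$$\sum_{i,j}|S_{ij}|\le\sqrt{|\Omega_{r_*}|N}+C_d\,m\sum_r(n/r)^{(d-1)/2}\le Cm\,\omega(M).\qquad∎$$

### A.3 Proof of Proposition 1

For $\sigma_n=1/\tau$, (1) and (2) give $B\sigma_D\le e_*$. Also, (1) gives $\sigma_v\|W_x\|_1\le\sqrt m\,B\sigma_D$. This proves the first claim.

For the second, let $\eta=(m-1)^{-1/2}$, and let $\varepsilon$ be sufficiently small in terms of $m$. Set $x_i=\varepsilon z_i$, where $z_m=1$ and the other $z_i$ are split equally between $\pm\eta$. Take $x=\varepsilon/2$, $\sigma_v=1$ and $B=\varepsilon^{-2}$.

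Put $d_j(w)=2^{-j}-\sum_iw_iz_i^j$. The derivatives of $t\mapsto\kappa(\cdot,t)$ of orders $0,1,2$ at $0$ are linearly independent. By Taylor expansion, $b_x(w)$ is comparable to $\sum_{j\le2}\varepsilon^j|d_j(w)|$, up to an error $O(\varepsilon^3(1+\|w\|_1))$.

Placing weight $1/2$ on $x_m$ and spreading $1/2$ evenly over the rest gives $d_0=d_1=0$. Hence $e_*(x)\le C$.

Let $w^q$ be the quadratic interpolation weights, shared equally among repeated inputs. The total weights at $1$ and $\pm\eta$ are asymptotic to $1/4$ and $\pm1/(8\eta)$. Thus $\|w^q\|_2^2\to1/8$ as $m\to\infty$, and $b_x(w^q)=O_m(\varepsilon^3)$.

Suppose that $e_{\rm GP}(x)\le1/(20\eta)$ for some $\sigma_n$. Then $\|W_x\|_1\le 1/(20\eta)$ and $d_1(W_x)=O_m(\varepsilon)$. This forces $[W_x]_m\ge0.4$, and then $|d_2(W_x)|\ge0.1$. So $b_x(W_x)>b_x(w^q)$ and $\|W_x\|_2>\|w^q\|_2$, contradicting (1). ∎

## B Appendix: Proof of Theorem 2

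### B.1 Preliminaries

Rescale $X$ to the unit ball. The kernel becomes $g(x)g(x')e^{R^2x\cdot x'}$, with $g(x)=e^{-R^2|x|^2/2}\asymp1$. In this appendix $\mathcal F$ is the RKHS of $e^{R^2x\cdot x'}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to Lebesgue measure on the ball, and $\|u\|_m^2=m^{-1}\sum_ig(x_i)^2|u(x_i)|^2$. Define the real number $n$ by $n^n=M$, so that $n\sim\log M/\log\log M$.

Let $Tu$ minimize $\|v\|_{\mathcal F}^2+M\|v-u\|_m^2$ over $v$. The GP mean is the kernel ridge estimator, so $g(x)Tu(x)=\sum_i[W_x]_ig(x_i)u(x_i)$. Hence
$$|Tu(x)|\le C\|W_x\|_1\max_i|u(x_i)|.\tag{7}$$
Comparing the minimizer with $v=0$ and with $v=u$ gives
$$\|Tu\|_{\mathcal F}^2+M\|u-Tu\|_m^2\le\min\{M\|u\|_m^2,\ \|u\|_{\mathcal F}^2\}.\tag{8}$$
The tail of the exponential series gives
$$\|v-\Pi_kv\|_\infty\le e^{Ck}k^{-k/2}\|v\|_{\mathcal F}.\tag{9}$$

Fix $1/(d+1)<\alpha'<\alpha<1/d$. Put $n_1=\lceil m^{1/(3d)}\rceil$, $n_2=\lceil m^\alpha\rceil$ and $\varepsilon=m^{-2\alpha'}$.

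**Lemma 3.** *With probability tending to one:*

- *(E1) $\|v\|_m\asymp\|v\|_2$ for all $v\in\mathcal P_{n_1}$.*
- *(E2) $\|v\|_\infty\le e^{Ck}\|v\|_m$ for all $1\le k\le n_2$ and $v\in\mathcal P_k$.*
- *(E3) The first coordinate of every input lies in $[-1+\varepsilon,1-\varepsilon]$.*

*Proof.* We use the matrix Chernoff bound in the form of Cohen et al. (2013, Theorem 1). Suppose a $J$-dimensional space satisfies $\|v\|_\infty^2\le A\int|v|^2dP$. Then, except with probability $2Je^{-cm/A}$, empirical and true second moments agree within a factor of two on the whole space.

Markov's inequality for polynomials gives $\|v\|_\infty\le Ck^d\|v\|_2$ on $\mathcal P_k$. This proves (E1).

For (E2), use the space $e^{-a|x|^2/2}\mathcal P_k$ with $a=4k+2d$. It is spanned by the Hermite functions of $\sqrt a\,x$ of degree at most $k$. Their oscillator eigenvalues are at most $2k+d$, so $\int_{\mathbb R^d}|x|^2|v|^2\le\frac12\int_{\mathbb R^d}|v|^2$ on this space. Thus at least half of the squared norm lies in the ball.

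Mehler's formula at parameter $e^{-1/k}$ gives $\sup|v|^2\le C(ak)^{d/2}\int_{\mathbb R^d}|v|^2$. So $A=Ck^d$ is admissible, and we can take a union bound over $k\le n_2$. Removing the Gaussian weight and passing to the supremum norm costs a factor $e^{Ck}$.

Finally, (E3) fails with probability at most $Cm\varepsilon^{(d+1)/2}\to0$. ∎

We assume (E1)–(E3) from now on. These events do not depend on $\sigma_n$.

Let $\nu$ be the image of the uniform probability on $\mathbb S^d$ under $(x,x_0)\mapsto x$. Its density is proportional to $(1-|x|^2)^{-1/2}$. The space $L^2(\nu)$ has an orthonormal basis
$$p(x)=h(x)\,\pi_j(|x|^2)$$
(Dunkl and Xu 2014). Here $h$ runs over homogeneous harmonics of degree $l$, orthonormal on $\mathbb S^{d-1}$. The polynomial $\pi_j$ has degree $j$ and is orthogonal for the weight $t^{l+d/2-1}(1-t)^{-1/2}$ on $[0,1]$. We say that $p$ has type $(k,l)$, where $k=l+2j$.

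**Lemma 4.** *For $k\ge1$, define*
$$\beta_{kl}^2=\Big(\frac2{R^2}\Big)^k\frac{\Gamma(k+\frac{d-1}2)\,\Gamma(k+\frac{d+1}2)}{\Gamma(\frac{k-l+1}2)\,\Gamma(\frac{k+l+d-1}2)}.\tag{10}$$
*If $p$ has type $(k,l)$, then $\|p\|_{\mathcal F}\le C\beta_{kl}$, and $|\langle v,p\rangle_\nu|\le C\|v\|_{\mathcal F}/\beta_{kl}$ for all $v\in\mathcal F$.*

*Proof.* The functions $|x|^{2i}h$ form an orthogonal basis of $\mathcal F$ (the Fischer decomposition). Their norms $a_i$ satisfy
$$a_i^2=(2/R^2)^{l+2i}\,i!\,\Gamma(l+i+d/2)/\Gamma(d/2),\qquad a_i/a_{i-1}\ge i/R^2 .$$
Let $c_j>0$ be the leading coefficient of $\pi_j$. The monic orthogonal polynomial for $t^b(1-t)^a$ has squared norm
$$\frac{j!\,\Gamma(j+a+1)\Gamma(j+b+1)\Gamma(j+a+b+1)}{\Gamma(2j+a+b+1)\Gamma(2j+a+b+2)} .$$
It follows that $c_ja_j=C_d\beta_{kl}$.

The zeros of $\pi_j$ lie in $[0,1]$, so its coefficient of $t^{j-s}$ has modulus at most $\binom jsc_j$. Hence $\|p\|_{\mathcal F}\le c_ja_j\sum_sR^{2s}/s!$.

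Next divide $t^{j+s}$ by $\pi_j/c_j$. The quotient is the sum of the $\binom{j+s}s$ monomials of degree $s$ in $t$ and the zeros, and the remainder is orthogonal to $\pi_j$. Therefore
$$\frac{|\langle|x|^{2(j+s)}h,p\rangle_\nu|}{a_{j+s}}\le\frac{\binom{j+s}s}{c_ja_{j+s}}\le\frac{R^{2s}}{s!\,c_ja_j}.$$
All other basis functions of $\mathcal F$ are $\nu$-orthogonal to $p$. Summing over $s$ proves the second claim. ∎

Stirling's formula gives $\log\beta_{kl}^2=k\log k+O(k)$, uniformly in $l$.

Let $t_{kl}$ be the average of $\langle Tp,(1-|x|^2)p\rangle_\nu$ over the basis polynomials of type $(k,l)$. The three-term Jacobi recurrence gives
$$q_{kl}:=\langle p,(1-|x|^2)p\rangle_\nu=\tfrac12(1-l^2/k^2)+O(1/k).$$
It also expresses $(1-|x|^2)p$ through at most three basis polynomials of types $(k',l)$ with $|k'-k|\le2$. Note that $(1-|x|^2)\,d\nu\le C\,dx$ and $dx\le C\,d\nu$. Together with (8) and Lemma 4, these facts give
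$$|t_{kl}|\le C\max_p\|Tp\|_2,\qquad|t_{kl}-q_{kl}|\le C\max_p\|p-Tp\|_2,\tag{11}$$
and, for $k\ge3$,
$$|t_{kl}|\le C\sqrt M\,\max_p\|p\|_m\big/\min_{k'}\beta_{k'l}.\tag{12}$$
We always have $\|p\|_m\le\|p\|_\infty\le C(k+1)^d$. By (E1), $\|p\|_m\le C$ when $k\le n_1$.

### B.2 Two Test Kernels

We adapt the classical averaging method for Lebesgue constants. The harmonics of degree $k$ on $\mathbb S^d$ form a space of dimension $H_k\asymp k^{d-1}$. Under the action of $O(d)$ on $x$, it splits into components of angular degree $l\le k$. Component $l$ has the dimension $J_l$ of the degree-$l$ harmonics on $\mathbb S^{d-1}$. Let $Z_{kl}$ be its reproducing kernel.

If $k-l$ is even, the polynomials of type $(k,l)$ form an orthonormal basis of this component. Otherwise its members are odd in $x_0$.

Given coefficients $u_{kl}$ that decay rapidly in $k$, put $U=\sum_{k,l}u_{kl}Z_{kl}/H_k$. Average $U$ over the sign of $x_0$ in its first argument, and apply $T$ in that argument. Then restrict to the diagonal and integrate against $(1-|x|^2)\,d\nu\le C\,dP$. By (7),
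$$\Big|\sum_{k-l\text{ even}}u_{kl}\,t_{kl}\,J_l/H_k\Big|\le C\,L\sup|U|.\tag{13}$$

Let $G_k^\lambda$ be the Gegenbauer polynomial normalized by $G_k^\lambda(1)=1$, with $G_k^0(\cos\rho)=\cos k\rho$. Then $\sum_lZ_{kl}(\xi,\xi')=H_kG_k^{(d-1)/2}(\xi\cdot\xi')$. For $\lambda>0$, the Dirichlet–Mehler formula (DLMF 18.10.1) reads
$$G_k^\lambda(\cos\rho)=c_\lambda(\sin\rho)^{1-2\lambda}\int_{-\rho}^\rho e^{i(k+\lambda)s}(\cos s-\cos\rho)^{\lambda-1}ds.\tag{14}$$
The positive weight in (14) has bounded mass for $0<\rho\le3\pi/4$. For larger $\rho$ we use $G_k^\lambda(-t)=(-1)^kG_k^\lambda(t)$.

**Lemma 5 (Fejér Test).** *Let $n_0\sim n$ be an integer, and let $1\le w=o(n)$. Suppose that, uniformly, $t_{kl}=q_{kl}+o(1)$ for $n_0/2\le k\le n_0-w$ and $t_{kl}=o(1)$ for $n_0+w\le k\le3n_0/2$. Then $L\ge c\log(n/w)$ for large $n$.*

*Proof.* Take $u_{kl}=1/(n_0-k)$ for $w\le|k-n_0|\le n_0/2$, and zero otherwise. The partial sums of $\sum_j\sin(js)/j$ are uniformly bounded. So $\sup|U|\le C$, directly for $d=1$ and by (14) for $d\ge2$.

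For $k<n_0$ in this range, $\sum_{l\equiv k\,(2)}t_{kl}J_l/H_k\ge c$. Indeed, all $q_{kl}$ are nonnegative, and the indices $l\le k/2$ carry a fixed fraction of $H_k$. For $k>n_0$ the same sum is $o(1)$. Now apply (13). ∎

For $d\ge2$ we need a kernel that follows the curve $\beta_{kl}^2=M$. Extend (10) to real indices. By Stirling's formula,
$$\log\beta_{nx,ny}^2=nx\log n+n\,g_n(x,y),\tag{15}$$
where the functions $g_n$ are bounded in $C^\infty([\frac34,\frac54]\times[\frac14,\frac12])$. For large $n$, the curve is therefore a graph $k=\phi(l)=n\varphi(l/n)$, with $\varphi-1=O(1/\log n)$ in $C^\infty[\frac14,\frac12]$.

Fix nonzero, nonnegative $\psi_0\in C_c^\infty(\frac14,\frac12)$ and $\psi_1\in C_c^\infty(1,2)$. Let $\chi(y)=\int\psi_1(s)e^{-iys}ds$. For a constant $0<\delta<1/2$, define
$$u_{kl}=\psi_0(l/n)\,\delta\,\chi\big(\delta(k-\phi(l))\big).\tag{16}$$
This is a variant of the spectral cluster kernels of Sogge (1993).

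**Lemma 6 (Oscillatory Test).** *For $d\ge2$, the coefficients (16) satisfy $\sup|U|\le C_\delta\,n^{-(d-1)/2}$ for large $n$.*

*Proof.* Put $\lambda=(d-1)/2$. All estimates below are uniform in the arguments $\xi=(r\theta,x_0)$ and $\xi'$ of $U$, where $\theta\in\mathbb S^{d-1}$. Projecting onto angular degree $l$ gives
$$U(\xi,\xi')=\sum_l\psi_0(l/n)J_l\int_{\mathbb S^{d-1}}G_l^{\lambda-1/2}(\theta\cdot\theta')\,\Psi(\rho(\theta'),\phi(l))\,d\theta'.\tag{17}$$
Here $d\theta'$ is the uniform probability, $\rho(\theta')$ is the geodesic distance from $(r\theta',x_0)$ to $\xi'$, and
$$\Psi(\rho,\phi)=\sum_{k\ge0}\delta\chi(\delta(k-\phi))G_k^\lambda(\cos\rho).$$

*Step 1: the sum over $k$.* Poisson summation gives
$$\sum_{k\in\mathbb Z}\delta\chi(\delta(k-\phi))e^{iks}=2\pi\sum_{j\in\mathbb Z}\psi_1\Big(\frac{s+2\pi j}\delta\Big)e^{i\phi(s+2\pi j)}.$$
The terms with $k<0$ total $O(n^{-\infty})$. For $\rho\le3\pi/4$, (14) therefore yields
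$$\Psi=2\pi c_\lambda(\sin\rho)^{1-2\lambda}\int_{-\rho}^\rho e^{i(\phi+\lambda)s}\psi_1(s/\delta)(\cos s-\cos\rho)^{\lambda-1}ds+O(n^{-\infty}).$$
The integral vanishes for $\rho\le\delta$. For $\rho\ge\pi/2$, apply (14) at $\pi-\rho$. The factor $(-1)^k$ shifts $s$ by $\pi$ and every term on the right of the Poisson identity vanishes, so $\Psi=O(n^{-\infty})$. We may thus insert a smooth cutoff in $\rho$, equal to one on $[\delta,\pi/2]$ and supported in $(\delta/2,3\pi/4)$.

Substitute $s=\rho-y$, and use $\cos(\rho-y)-\cos\rho=2\sin(y/2)\sin(\rho-y/2)$. The main term becomes
$$e^{i\phi\rho}\int_0^\infty e^{-i\phi y}y^{\lambda-1}a(\rho,y)\,dy,$$
where $a$ is a fixed smooth function with compact support in $(0,\pi)\times[0,\infty)$. Such an integral is $O(\phi^{-\lambda})$ (Erdélyi 1956), and each derivative in $\phi$ raises $\lambda$ by one. Hence
$$\Psi(\rho,\phi)=n^{-\lambda}e^{i\phi\rho}A_n(\rho,\phi/n)+O(n^{-\infty}),$$
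where the $A_n$ are bounded in $C^\infty$ and supported in $\delta/2\le\rho\le3\pi/4$.

*Step 2: the angular kernel.* For $v\in\mathbb R^{d-1}$ with $|v|<\pi$, we have
$$G_l^{\lambda-1/2}(\cos|v|)=\int_{\mathbb S^{d-2}}e^{il\,v\cdot\eta}\,\tilde a(v,\eta)\,d\eta,$$
with $\tilde a$ smooth and independent of $l$. For $d=2$ this is the formula for $\cos l|v|$. For $d\ge3$, substitute $s=|v|y$ in (14). The weight $(1-y^2)^{(d-4)/2}$ is proportional to the density of a coordinate on $\mathbb S^{d-2}$. The remaining factor is smooth, because $(\cos s-\cos\rho)/(\rho^2-s^2)$ is entire in $(\rho^2,s^2)$ and positive for $|s|\le\rho<\pi$.

*Step 3: stationary phase.* Take a partition of unity on the caps of radius $2\pi/3$ about $\pm\theta$, with normal coordinates $v$. The cap about $-\theta$ contributes a factor $e^{i\pi l}$. For $l\ge1$, $J_l$ is a polynomial in $l$ of degree $d-2$. Apply Poisson summation in $l$ to (17), and set $\zeta=l\eta/n$. This gives
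$$U=n^{d-1-\lambda}\sum_{j\in\mathbb Z}\iint e^{in\Phi_j(v,\zeta)}A_{n,j}(v,\zeta)\,dv\,d\zeta+O(n^{-\infty}),$$
$$\Phi_j=v\cdot\zeta+\pi j|\zeta|+\varphi(|\zeta|)\rho_j(v).$$
The functions $A_{n,j}$ and $\rho_j$ depend on $j$ only through its parity, which selects the cap. The amplitudes are bounded in $C^\infty$ and supported in $|v|\le2\pi/3$, $|\zeta|\in\operatorname{supp}\psi_0$. We may replace $\rho$ by a smooth function of $\cos\rho$ that agrees with it on $[\delta/2,3\pi/4]$. The $\rho_j$ are then bounded in $C^\infty$ as well.

For $j\ne0$, the radial derivative of $\Phi_j$ in $\zeta$ has modulus at least $\pi|j|-2\pi/3-o(1)\ge|j|/2$. Integration by parts shows that these terms total $O(n^{-\infty})$. For $j=0$,
$$\nabla^2\Phi_0=\begin{pmatrix}O(1)&I+o(1)\\ I+o(1)&o(1)\end{pmatrix},$$
so $|\det\nabla^2\Phi_0|\ge1/2$ for large $n$.

We use the stationary phase bound in the following form (see Alazard et al. 2017). Suppose real phases $\Phi$ and amplitudes $A$ are bounded in $C^\infty$ near a fixed compact subset of $\mathbb R^k$ that supports the amplitudes, and $|\det\nabla^2\Phi|\ge1/2$ there. Then $|\int e^{in\Phi}A|\le Cn^{-k/2}$. Taking $k=2(d-1)$ gives $|U|\le C_\delta n^{-\lambda}$. ∎

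### B.3 Completion of the Proof

**Case 1: $M_0\le M\le\exp(m^{1/(3d)})$.** For large $M_0$ we have $3n\le n_1$. For large $m$, the factor in (9) at $k=n_1$ is at most $M^{-1/2}$. So (E1) gives
$$\|v\|_2\le C\big(\|v\|_m+M^{-1/2}\|v\|_{\mathcal F}\big)\qquad(v\in\mathcal F).$$
Apply this to $Tp$ and $p-Tp$. By (8), (11) and (12), $|t_{kl}|\le C(k+1)^d$ for all $k$, and for $3\le k\le3n$,
$$|t_{kl}|\le C,\qquad|t_{kl}-q_{kl}|\le\frac{C\beta_{kl}}{\sqrt M},\qquad|t_{kl}|\le\frac{C\sqrt M}{\min_{k'}\beta_{k'l}}.\tag{18}$$

If $d=1$, then $\beta_{kl}^2$ is a constant times $(4/R^2)^kk!$. Let $n_0$ be the largest $k$ for which it is at most $M$. Lemma 5 applies with $w=4$ and gives $L\ge c\log n\ge c\,\omega(M)$.

If $d\ge2$, use the coefficients (16), and fix $l\in[n/4,n/2]$. Since $\chi$ is a Schwartz function, the terms with $|k-\phi(l)|>\sqrt n$ contribute $O(n^{-\infty})$. For the remaining terms, $H_k\sim H_{\lfloor n\rfloor}$. Put $q=\frac12(1-l^2/n^2)\ge\frac38$. By (15) and (18),
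$$t_{kl}=\begin{cases}q+o(1),&k\le\phi(l)-1,\\ o(1),&k\ge\phi(l)+3,\\ O(1),&\text{otherwise.}\end{cases}$$
The sum over $k\equiv l \pmod 2$ is a Riemann sum of mesh $2\delta$, and $\int_{-\infty}^0\chi=i\int\psi_1(s)\,ds/s$. Therefore
$$\sum_{k\equiv l}\delta\chi(\delta(k-\phi(l)))\frac{t_{kl}}{H_k}=\frac1{H_{\lfloor n\rfloor}}\Big(\frac{iq}2\int\frac{\psi_1(s)}s\,ds+O(\delta)+o(1)\Big),$$
uniformly in $l$.

Fix $\delta$ small, and then take $M_0$ large. The imaginary part is at least $c/H_{\lfloor n\rfloor}$. Since $\sum_l\psi_0(l/n)J_l\asymp n^{d-1}\asymp H_{\lfloor n\rfloor}$, the left side of (13) is at least $c$. Lemma 6 gives $L\ge cn^{(d-1)/2}\ge c\,\omega(M)$.

For the remaining cases, let $1\le k\le\min(n,n_2)$ be an integer, so that $M\ge k^k$. Apply (E2) and (9) to $u-Tu$, and use (8). We obtain
$$\|u-Tu\|_\infty\le e^{Ck}k^{-k/2}\|u\|_{\mathcal F}.\tag{19}$$

**Case 2: $M>\exp(m^{1/(3d)})$ and $n\le n_2$.** Take $n_0=\lfloor n\rfloor$ and $w=C'n/\log n$, with $C'$ large. Recall that $\log\beta_{kl}^2=k\log k+O(k)$. Inequality (19) at $n_0$, Lemma 4 and (11) give $|t_{kl}-q_{kl}|\le e^{-n}$ for $n_0/2\le k\le n_0-w$. Inequality (12) gives $|t_{kl}|\le e^{-n}$ for $n_0+w\le k\le3n_0/2$. Since $n\ge m^{1/(6d)}$, Lemma 5 yields $L\ge c\log\log n\ge c\log\log m$.

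**Case 3: $n>n_2$.** We exploit a gap at the boundary, an idea used by Platte et al. (2011). Let $u$ be the Chebyshev polynomial of degree $\lfloor n_2/2\rfloor$, evaluated at $x^{(1)}/(1-\varepsilon)$, where $x^{(1)}$ is the first coordinate. By (E3), $|u(x_i)|\le1$ for all $i$. Also $\|u\|_{\mathcal F}\le e^{Cn_2}n_2^{n_2/4}$, so (19) at $k=n_2$ gives $\|u-Tu\|_\infty\le1$.

On the cap $x^{(1)}\ge1-\varepsilon/2$, we have $u\ge\frac12\exp(cn_2\sqrt\varepsilon)$. This cap has probability at least $c\,\varepsilon^{(d+1)/2}$. By (7), for large $m$,
$$L\ge m^{-C}\exp(c\,m^{\alpha-\alpha'})\ge\log\log m .\qquad∎$$
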